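# When is spectral clustering consistent on unbounded data? Sharp thresholds for the bandwidth and the regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theory of spectral clustering assumes a density that is bounded below on a compact set, which excludes even a mixture of two Gaussians. For unbounded data it has been open which densities and bandwidths make the lowest eigenpairs of the normalized graph Laplacian converge. We answer this for $n$ points in dimension $d\ge2$, joined within a distance $h\to0$. (i) For mixtures with tails $e^{-|x|^\alpha}$, $\alpha>1$, the classical algorithm has a sharp threshold $h^*\asymp\log\log n/(\log n)^{1-1/\alpha}$, whose constant we compute. For a standard Gaussian, its eigenvalue error is never below order $1/\log n$. (ii) If a constant $\tau$ is added to the degrees and $h$ is polynomially small, consistency holds for light tails if and only if $h^2\log n\ll\tau\ll nh^{d+2}$. For Gaussian mixtures the error can then be made $n^{-2/(d+6)}$, up to logarithms. (iii) At $\tau\asymp nh^{d+2}$ the eigenpairs converge to those of a Schrödinger operator, for arbitrary tails and for densities with zeros.

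## 1 Introduction and Motivations

Spectral clustering [SM00] partitions a sample $X_1,\dots,X_n\in\mathbb R^d$ using the eigenvectors of a graph. Fix a radial weight $\eta$ and a bandwidth $h$. Let $W$ have entries $w_{ij}=\eta((X_i-X_j)/h)$, and let $D$ be the diagonal matrix of degrees $D_i=\sum_jw_{ij}$. The algorithm computes the lowest eigenvectors of

$$\Delta_n=h^{-2}\big(I-(D+\tau I)^{-1}W\big).\tag{1}$$

The classical algorithm has $\tau=0$. The choice $\tau>0$ is regularized spectral clustering [CCT12, QR13].

When the points are drawn independently from a density $p$ and $h\to0$, the expected limit is

$$\mathcal Lf=-s\,p^{-2}\,\mathrm{div}(p^2\nabla f),\qquad s=\tfrac12\int\eta(z)z_1^2\,dz.\tag{2}$$

This limit underlies the usual interpretation of clusters as metastable states of a diffusion, in which $p=e^{-V}$ is a density on all of $\mathbb R^d$ [NLCK06].

The main consistency theorems do not cover such densities. In [LBB08] the space is compact and the weights are fixed and bounded below. For $h\to0$, convergence of eigenpairs was proved in [GS18], and with rates in [CG22, CW22], for densities bounded below on a compact set. Pointwise convergence is known on noncompact spaces [HAL07], but it does not control the spectrum. Other approaches delete the low-density points [PP11] or let the bandwidth vary in space [BH16].

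**Unbounded data:** Outlying points can disconnect the graph. The relevant scale of $h$ was found in [P98] for the standard Gaussian and in [GI10] for radial tails $e^{-|x|^\alpha}$. De Kergorlay [K21] asked which densities are suitable for spectral clustering on $\mathbb R^d$. He showed that connectivity requires superexponential tails and a slowly decreasing bandwidth, and left consistency open. For Gaussian samples, [DZ25] shows convergence of the first nontrivial eigenvalues, with those near zero set aside. Clustering reads the eigenvectors at the very bottom of the spectrum, so here we set nothing aside.

**Regularization:** The effect of $\tau$ has mainly been studied for block models and networks [CCT12, QR13, JY16]. In [ZR18] it is explained by the removal of small, weakly attached sets. A common choice of $\tau$ is the mean degree [QR13]. We determine which $\tau$ recover (2).

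### 1.1 This Paper

- In Section 3 we take $\tau=0$ and find the exact threshold bandwidth for a class of mixtures that contains all finite Gaussian mixtures. We also show that the error can be logarithmically large at every bandwidth.
- In Section 4 we give a necessary and sufficient condition on $\tau$ for consistency at polynomially small bandwidths, and a polynomial rate.
- In Section 5 we drop all conditions on the rate of decay of $p$, and allow $p$ to vanish.

The proofs are in the appendices.

## 2 Our setting

**The graph.** Throughout, $d\ge2$ is fixed, $h\to0$ and $nh^d/\log n\to\infty$. The weight $\eta$ is a bounded nonincreasing function of $|z|$. It is positive for $|z|<1$, zero for $|z|>1$, and has integral one. We also write $\eta(r)$ for its value at radius $r$. "With high probability" (w.h.p.) means with probability tending to one.

Put $t=\tau/(nh^{d+2})$. The eigenvalues $\lambda_{n,1}\le\lambda_{n,2}\le\dots$ of (1) are the min–max values of $E_n/M_n$, where

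$$E_n(u)=\frac{1}{2n^2h^{d+2}}\sum_{i,j}w_{ij}(u_i-u_j)^2+\frac tn\sum_iu_i^2,\qquad M_n(u)=\frac1{n^2h^d}\sum_i(D_i+\tau)u_i^2 .$$

**The data.** We use three classes of densities, each contained in the next.

- **(M)** Mixtures $p=\sum_{\ell=1}^Jc_\ell e^{-V_\ell}$, where $V_\ell(x)=|A_\ell(x-m_\ell)|^\alpha$, $\alpha>1$, $c_\ell>0$ and $A_\ell$ is invertible. The case $\alpha=2$ gives the Gaussian mixtures.
- **(S)** Positive $C^1$ densities with $|\nabla\log p|\le C(1+|\log p|)$, whose radial derivative satisfies $-\partial_r\log p(x)\to\infty$ as $|x|\to\infty$.
- **(G)** Continuous densities in $H^1_{\rm loc}(\mathbb R^d)$ that tend to zero at infinity.

**The limit.** Let $\Omega=\{p>0\}$. For $t\ge0$ define

$$E^t(f)=s\int_\Omega p^2|\nabla f|^2+t\int_\Omega pf^2,\qquad M(f)=\int_\Omega p^2f^2,$$

on those $f\in H^1_{\rm loc}(\Omega)$ for which both are finite. These forms define the operator $\mathcal L_t=\mathcal L+t/p$. Its min–max values are $\lambda_k(t)$, and $\lambda_k=\lambda_k(0)$.

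We say that $\Delta_n$ *converges spectrally* to $\mathcal L_t$ if, for every $k$, in probability,

$$\lambda_{n,k}\to\lambda_k(t),\qquad\sup_u\inf_f\frac1n\sum_i\min\{1,|u_i-f(X_i)|\}\to0.\tag{3}$$

Here $u$ ranges over eigenvectors for $\lambda_{n,k}$ with $M_n(u)=1$, and $f$ over eigenfunctions for $\lambda_k(t)$ with $M(f)=1$. The algorithm is *consistent* if the limit is $\mathcal L_0=\mathcal L$. In that case, if $\lambda_2$ is simple and its eigenfunction is nonzero almost everywhere, splitting the sample by the sign of the second eigenvector recovers the population split on all but $o(n)$ points.

## 3 Analysis without regularization

For $p$ in (M), set

$$\sigma=\max_\ell\|A_\ell^{-1}\|,\quad L=\log n,\quad R=\sigma L^{1/\alpha},\quad g=\frac{\alpha L}{R},\quad h^*=\frac{(d-1)\log L}{g}.\tag{4}$$

For a Gaussian mixture whose covariance matrices have largest eigenvalue $\sigma_{\max}^2$, this gives

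$$h^*=(d-1)\,\sigma_{\max}\frac{\log\log n}{\sqrt{2\log n}}.$$

**Theorem 3.1 (Threshold bandwidth).** *Let $p$ be in (M), $\tau=0$ and $\delta\in(0,1)$.*

*(i) If $h\ge(1+\delta)h^*$, the algorithm is consistent.*

*(ii) If $h\le(1-\delta)h^*$, then $\lambda_{n,k}=0$ w.h.p. for every fixed $k$, although $\lambda_2>0$.*

The proof is in Appendix B. The scale (4) can be understood as follows. The outermost points lie at radius $R$, where $\log p$ has slope $g$. A shell of thickness $1/g$ there consists of about $(Rg)^{d-1}\asymp L^{d-1}$ boxes of side $1/g$, but holds only $O(1)$ points. Moving inward by $h$ multiplies the density by $e^{gh}$. An outermost point therefore finds neighbors once $e^{gh}\gg L^{d-1}$.

Part (ii) extends the obstruction of [P98, GI10] to mixtures. Part (i) shows that there is no further obstruction: just above the threshold, the random walk on the graph drifts inward from every outlying vertex.

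So large a bandwidth carries a large bias.

**Corollary 3.2.** *Let $p$ be the standard Gaussian and $\tau=0$. There is $c>0$ such that, for every bandwidth sequence, w.h.p.*

$$\lambda_2-\lambda_{n,2}\ge c\,(\log\log n)^2/\log n .$$

At small bandwidths, the spurious eigenvalues need not stay near zero.

**Proposition 3.3.** *Let $p$ be in (S), $\tau=0$, $d\ge3$, and $h\le n^{-a}$ for some $a>0$. Suppose that $\eta$ is Lipschitz on $\mathbb R^d$. Then the number of eigenvalues of $\Delta_n$ in any fixed open interval of $(0,\infty)$ tends to infinity in probability.*

## 4 Role of the regularization $\tau$

A connected component whose vertices have degree about $m$ produces an eigenvalue of about $\tau/(h^2(m+\tau))$. Rare fluctuations in the tail create such components with $m$ of order $\log n$. Pushing them out of the low spectrum thus requires $\tau\gg h^2\log n$. In the bulk, regularization adds the potential $t/p$, which must vanish in the limit. These two requirements turn out to be sufficient.

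**Theorem 4.1 (Range of regularization).** *Let $p$ be in (S), and let $h\le n^{-a}$ for some $a>0$. The algorithm is consistent if and only if*

$$\frac{\tau}{h^2\log n}\to\infty\qquad\text{and}\qquad\frac{\tau}{nh^{d+2}}\to0.\tag{5}$$

The range (5) is nonempty exactly when $nh^d\gg\log n$, the connectivity scale for compactly supported data. The constant choice $\tau=1$ lies in it whenever $nh^{d+2}\to\infty$. The mean degree has order $nh^d$, so that choice does not recover (2).

**Theorem 4.2 (Rate).** *In Theorem 4.1, let $p$ be a Gaussian mixture and assume (5). For every $k$ there is $C$ such that, w.h.p., every eigenvector $u$ for $\lambda_{n,k}$ with $M_n(u)=1$ satisfies*

$$|\lambda_{n,k}-\lambda_k|+\inf_fM_n\big(u-f(X)\big)^{1/2}\le(\log n)^C\Big(h^2+\frac1{\sqrt{nh^{d+2}}}+t\Big).$$

*Here $f$ ranges over the eigenspace of $\lambda_k$, and $f(X)=(f(X_i))_i$. For $h=n^{-1/(d+6)}$ and $\tau=1$, the bound is $n^{-2/(d+6)}$ up to logarithms.*

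This is the eigenvector exponent obtained on compact manifolds in [CW22]. By Corollary 3.2, no bandwidth gives a polynomial rate for a Gaussian when $\tau=0$. Both theorems and Proposition 3.3 are proved in Appendix C.

## 5 General densities

At the upper end of (5) the potential $t/p$ survives. It confines the eigenvectors to the region where the density is appreciable, whatever the tails are.

**Theorem 5.1.** *Let $p$ be in (G), and suppose that $t\to t_0\in(0,\infty)$. Then $\Delta_n$ converges spectrally to $\mathcal L_{t_0}$. Moreover, $\lambda_k(t_0)\downarrow\lambda_k$ as $t_0\downarrow0$, for every $k$.*

The proof is in Appendix A. For smooth $p$, the substitution $\psi=pf$ turns $\mathcal L_{t_0}$ into the Schrödinger operator $-s\nabla^2+(s\nabla^2p+t_0)/p$.

The theorem covers exponential and Student tails, for which the graph is disconnected at every vanishing bandwidth. It also covers classes separated only by a surface on which $p$ vanishes.

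## 6 Conclusion

On light-tailed mixtures, classical spectral clustering is consistent, but only above a bandwidth set by the few most extreme points. A regularization just above $h^2\log n$ removes this restriction, and a suitable choice of $(h,\tau)$ improves the error from logarithmic to polynomial.

Theorem 5.1 and the sufficiency of (5) also hold for Gaussian weights, because their proofs use only $\eta(r)\le Ce^{-r}$ in place of compact support. We have not determined the sharp thresholds for those weights, or the behavior when $h/h^*\to1$. We do not claim that the exponent in Theorem 4.2 is optimal.

## Appendix A. Reduction to a tail estimate

We reduce spectral convergence to the following property of the graph.

> **(T)** For every $\delta>0$ there is $\kappa>0$ such that, w.h.p., every $u\in\mathbb R^n$ satisfies
> $$M_n\big(u\,\mathbf 1_{\{p(X_i)<\kappa\}}\big)\le\delta\big(E_n(u)+M_n(u)\big).$$

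The local part of the argument follows the variational method of [GS18] and the interpolation of [BIK14]. Constants $c,C>0$ may change from line to line.

### A.1 From vectors to functions

Tile $\mathbb R^d$ by cubes of side $\varepsilon h$, with $\varepsilon\to0$ chosen below. On a cube $Q$ containing $N_Q$ sample points, let $q=N_Q/(n|Q|)$. Split each occupied cube into $N_Q$ pieces of equal volume, one for each of its points. On the piece of $X_i$, set

$$T(x)=X_i,\qquad U(x)=u_i,\qquad\rho(x)=(D_i+\tau)/(nh^d).$$

On empty cubes, set $T(x)=x$ and $U=\rho=0$. Then $|T(x)-x|\le\sqrt d\,\varepsilon h$. Each piece has $q$-mass $1/n$, so $M_n(u)=\int q\rho U^2$ and

$$E_n(u)=\frac12\iint\eta\Big(\frac{T(x+hz)-T(x)}h\Big)q(x)q(x+hz)\Big(\frac{U(x+hz)-U(x)}h\Big)^2dx\,dz+t\int qU^2.\tag{6}$$

**Lemma A.1.** *Let $\theta=\theta_n\in(0,1]$ satisfy $\theta nh^d/\log n\to\infty$ and*

$$\sup_{|x-y|\le h}\Big|\log\frac{p(x)+\theta}{p(y)+\theta}\Big|\to0.\tag{7}$$

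*For a suitable $\varepsilon\to0$, in probability,*

$$\sup_x\frac{|q(x)-p(x)|}{p(x)+\theta}\to0,\qquad\max_i\frac{|D_i/(nh^d)-p(X_i)|}{p(X_i)+\theta}\to0.$$

*Proof.* Put $m=\theta n(\varepsilon h)^d$, and let $\varepsilon\to0$ so slowly that $\varepsilon^2m/\log n\to\infty$. Write $\mu_Q=\mathbb EN_Q$. We show that w.h.p. $|N_Q-\mu_Q|\le\varepsilon(\mu_Q+m)$ for all cubes.

At most $n$ cubes have $\mu_Q\ge1$. By Bernstein's inequality, each fails with probability at most $2e^{-\varepsilon^2m/3}$. If $\mu_Q<1$, failure requires $N_Q\ge j:=\lceil\varepsilon m\rceil$, which has probability at most $\mu_Q^j/j!\le\mu_Q/j!$. These probabilities sum to at most $n/j!\to0$. Together with (7), this proves the first claim.

For the second claim, write

$$\frac{D_i}{nh^d}=\int\eta\Big(\frac{T(X_i+hz)-X_i}h\Big)q(X_i+hz)\,dz .$$

The first factor lies between $\eta(|z|+\sqrt d\varepsilon)$ and $\eta((|z|-\sqrt d\varepsilon)_+)$, whose integrals tend to one. The first claim and repeated use of (7) give

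$$|q(X_i+hz)-p(X_i)|\le o(1)\,e^{|z|/2}\,(p(X_i)+\theta).$$

Integrating in $z$ completes the proof. ∎

Every density in (G) is uniformly continuous, so the lemma always applies with $\theta=1$.

Fix a smooth probability density $\psi$ supported in $\{|z|\le1/4\}$, and put $v(x)=\int\psi(z)U(x+hz)\,dz$.

**Lemma A.2.** *In Lemma A.1, suppose that $t=O(\theta)$. Fix $\kappa>0$ and let $G=\{p\ge\kappa\theta\}$. W.h.p., $q\rho=(1+o(1))p^2$ uniformly on $G$, and every $u$ satisfies*

$$\int_Gp^2\big(|\nabla v|^2+h^{-2}|v-U|^2\big)\le CE_n(u),$$

*where $C$ does not depend on $\kappa$.*

*Proof.* By Lemma A.1 and (7), both $\rho(x)$ and $q(x+hz)$ equal $(1+o(1))p(x)$ for $x\in G$ and $|z|\le1$. Here we used $\tau/(nh^d)=th^2=o(\theta)$. Since $\int\psi=1$ and $\int\nabla\psi=0$,

$$|\nabla v(x)|^2+h^{-2}|v(x)-U(x)|^2\le Ch^{-2}\int_{|z|\le1/4}(U(x+hz)-U(x))^2dz .$$

For these $z$, the weight in (6) is at least $\eta(1/2)>0$. Multiply by $p^2$ and integrate over $G$. ∎

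### A.2 The limit operator

**Lemma A.3.** *For $p$ in (G), $C_c^\infty(\Omega)$ is dense in the domain of $E^t+M$.*

*Proof.* We use the standard cutoff argument for such forms (see [RZ94]). By truncating the values of $f$ and then cutting off at infinity, we may assume that $f$ is bounded and has bounded support. Let $\chi$ be smooth, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Multiplying $f$ by $\chi(p/\kappa)$ creates a gradient term whose energy is at most

$$C\|f\|_\infty^2\int_{\mathrm{supp}f\cap\{\kappa<p<2\kappa\}}|\nabla p|^2 .$$

This tends to zero with $\kappa$, and the other terms converge by dominated convergence. The product has compact support in $\Omega$ and can be mollified. ∎

Now let $p$ be in (S) and $\Lambda\ge1$. Choose $r_1\ge d$ such that $-\partial_r\log p\ge\Lambda$ for $|x|\ge r_1$, and set

$$\zeta(x)=\min\{1,(|x|-r_1)_+\}.\tag{8}$$

**Lemma A.4 (Hardy inequality).** *Let $G=\{p\ge y\}$ with $y\ge0$. If $f\in H^1_{\rm loc}$ vanishes on $\{|x|\le r_1\}$, then*

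$$\int_Gp^2f^2\le4\Lambda^{-2}\int_Gp^2|\nabla f|^2 .$$

*Proof.* Let $y>0$. The part of a ray beyond $r_1$ meets $G$ in an interval that starts at $r_1$, or not at all. On this interval, $m=p^2r^{d-1}$ satisfies $-m'\ge\Lambda m$. In the integration by parts, the outer boundary term has a favorable sign, so

$$\Lambda\int mf^2\le-\int m'f^2\le2\int m|f\,\partial_rf| .$$

Apply Cauchy–Schwarz and integrate over directions. The case $y=0$ follows by monotone convergence. ∎

Applied to $\zeta f$ and combined with Rellich's theorem, the lemma shows that the domain of $E^0$ embeds compactly in $L^2(p^2)$. Only constants have zero energy. Hence, in class (S),

$$0=\lambda_1<\lambda_2,\qquad\lambda_k\to\infty.\tag{9}$$

### A.3 Convergence

**Proposition A.5.** *Let $p$ be in (G) and $t\to t_0\in[0,\infty)$. If (T) holds, then $\Delta_n$ converges spectrally to $\mathcal L_{t_0}$.*

*Proof.* Take $\theta=1$. Every subsequence has a further subsequence along which, almost surely, the limits in Lemma A.1 hold and the inequality in (T) eventually holds for each $\delta=1/j$. It suffices to argue deterministically along it.

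*Upper bound.* Let $f\in C_c^\infty(\Omega)$. Since $|T(x)-x|=o(h)$ and $\eta$ is continuous almost everywhere, dominated convergence in (6) gives $E_n(f(X))\to E^{t_0}(f)$. Likewise $M_n(f(X))\to M(f)$. Polarization, Lemma A.3 and the min–max principle give $\limsup\lambda_{n,k}\le\lambda_k(t_0)$.

*Compactness.* Let $E_n(u_n)+M_n(u_n)$ be bounded. By Lemma A.2, $v_n$ is bounded in $H^1_{\rm loc}(\Omega)$ and $U_n-v_n\to0$ in $L^2_{\rm loc}(\Omega)$. Along a subsequence, therefore, $U_n\to f$ in $L^2_{\rm loc}(\Omega)$ with $f\in H^1_{\rm loc}(\Omega)$.

For each $z$, the difference quotient in (6) converges to $z\cdot\nabla f$ in distributions. For almost every $z$, its weight converges to $\eta(z)p^2$ uniformly on compact subsets of $\Omega$. Weak lower semicontinuity and Fatou's lemma give

$$E^{t_0}(f)\le\liminf E_n(u_n).$$

On each compact set $\{p\ge\kappa\}$, the integral of $q\rho U_n^2$ converges to that of $p^2f^2$. Property (T) makes the remainder uniformly small. Thus $M_n(u_n)\to M(f)$.

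*Lower bound.* Apply this to the first $k$ orthonormal eigenvectors and their linear combinations, along any subsequence on which the first $k$ eigenvalues converge. The limits $f_1,\dots,f_k$ are $M$-orthonormal. On the span of the first $j$ of them, $E^{t_0}\le(\lim\lambda_{n,j})M$. Hence $\lambda_{n,j}\to\lambda_j(t_0)$. By induction, $f_j$ minimizes $E^{t_0}/M$ on the orthogonal complement of $f_1,\dots,f_{j-1}$, so it is an eigenfunction.

Eigenfunctions are continuous in $\Omega$ by the De Giorgi–Nash theorem [GT01, Ch. 8]. The average in (3) equals $\int q\min\{1,|U_n-f_k\circ T|\}$. The part over a compact set $K\subset\Omega$ tends to zero. The rest is at most $1-\int_Kp+o(1)$, which can be made arbitrarily small. ∎

*Proof of Theorem 5.1.* By Lemma A.1 with $\theta=1$, w.h.p. every vertex with $p(X_i)<\kappa$ has $D_i+\tau\le2\kappa nh^d$. These vertices contribute at most

$$\frac{2\kappa}n\sum_iu_i^2\le\frac{2\kappa}tE_n(u)$$

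to $M_n(u)$. This proves (T), and Proposition A.5 applies. For the last claim, $\lambda_k(t_0)$ is nondecreasing in $t_0$. Testing on finite-dimensional subspaces of $C_c^\infty(\Omega)$ and using Lemma A.3 shows that its limit at zero is at most $\lambda_k$. ∎

## Appendix B. Proofs without regularization

Let $p$ be in (M), and write $e=x/|x|$. For all large $|x|$ and all $y$ with $|y-x|\le1$,

$$-e\cdot\nabla\log p(y)\ge c|x|^{\alpha-1},\qquad|\nabla\log p(y)|\le C|x|^{\alpha-1}.\tag{10}$$

Indeed, these bounds hold for each component, and $-\nabla\log p$ is a convex combination of the $\nabla V_\ell$. In particular, on $B(x,1)$ the density increases along every direction in a cone of fixed aperture around $-e$. The expected degree therefore satisfies

$$\bar D(x):=(n-1)h^d\int\eta(z)p(x+hz)\,dz\ge c\,nh^dp(x).\tag{11}$$

### B.1 Inward drift

**Lemma B.1.** *Let $\nu_x$ be the probability measure with density proportional to $\eta(z)p(x+hz)$, and let $\xi=-e\cdot z$. There is $c_0\in(0,1)$ such that, for all large $|x|$ and all $h\le1$,*

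$$\int\xi\,d\nu_x\ge b(x):=c_0\min\{1,h|x|^{\alpha-1}\}.$$

*Proof.* Write $z=z'-\xi e$ with $z'\perp e$. Pairing $(z',\xi)$ with $(z',-\xi)$ and using (10) gives

$$\int\xi\,d\nu_x\ge\int|\xi|\tanh\big(ch|x|^{\alpha-1}|\xi|\big)\,d\nu_x .$$

It remains to find a constant $\omega>0$ such that $\nu_x(|\xi|\ge\omega)\ge c$.

On the part of the unit ball where $|\xi|<\omega$, consider the map

$$(z',\xi)\mapsto\big((1-\beta\omega)z',\ \xi+2\omega\big).$$

Choose $\beta\in(0,1)$ so small that the displacement lies in the cone above, and take $\omega=\beta/36$. If $|z'|\ge1/2$, the image has squared norm at most $|z'|^2-\beta\omega/4+9\omega^2\le|z|^2$. If $|z'|<1/2$, the image has norm at most $3/4$.

Thus the map does not decrease $p(x+hz)$, and it decreases $\eta$ by at most the factor $\eta(3/4)/\eta(0)$. Its Jacobian is a positive constant, and its image lies in $\{\xi>\omega\}$. Hence $\nu_x(\xi>\omega)\ge c\,\nu_x(|\xi|<\omega)$, as required. ∎

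**Lemma B.2.** *Let $h\ge(1+\delta)h^*$, and put $\xi_{ij}=\frac{X_i}{|X_i|}\cdot\frac{X_i-X_j}h$. For every $\Lambda\ge1$ there is $r_1\ge1$ such that, w.h.p.,*

$$\sum_jw_{ij}\xi_{ij}\ge(\Lambda+2)hD_i\qquad\text{whenever }|X_i|\ge r_1.\tag{12}$$

*Proof.* Choose $r_1$ so large that $b(x)\ge2(\Lambda+2)h$ for $|x|\ge r_1$ and all large $n$. Condition on $X_i=x$. The variables $w_{ij}(\xi_{ij}-(\Lambda+2)h)$, $j\ne i$, are independent and bounded. Their sum has mean at least $\bar Db/2$ and variance at most $C\bar D$. The term $j=i$ is at least $-\eta(0)b/2$. By Bernstein's inequality, (12) fails at $i$ with conditional probability at most

$$C\exp\big(-c\bar D(x)b(x)^2\big).\tag{13}$$

When $\bar D\le2\eta(0)$, this bound holds trivially for large $C$.

Put $Y(x)=np(x)L^{d/\alpha-1}$. For small $y$, polar coordinates for each component give

$$\int_{\{p\le y\}}p\le\sum_\ell\int_{\{c_\ell e^{-V_\ell}\le y\}}c_\ell e^{-V_\ell}\le Cy\,(\log(1/y))^{d/\alpha-1}.$$

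Consequently, for fixed $K$ and $L^{-1}\le y\le L^K$, the expected number of sample points with $Y\le y$ is at most $Cy$. We split the points into three groups.

*Points with $Y<L^{-\delta/4}$.* W.h.p. there are none.

*Points with $Y>L^K$.* We have $b\ge ch$ and $h\ge1/L$. By (11), $\bar Db^2\ge L^2$ if $K$ is large enough. The sum of (13) over these points tends to zero.

*The remaining points.* Here $|x|\asymp R$, so $b(x)\ge c$. The largest component at $x$ has $c_\ell e^{-V_\ell(x)}\ge p(x)/J$ and $V_\ell(x)=(1+o(1))L$. Therefore

$$Cg\ge|\nabla V_\ell(x)|\ge\alpha V_\ell(x)^{1-1/\alpha}/\sigma=(1-o(1))g .$$

Let $B$ be the ball of radius $1/g$ whose center is at distance $h'=(1+\delta/2)h^*$ from $x$, in the direction $-\nabla V_\ell(x)$. Since $1/g=o(h^*)$, the weight $\eta((y-x)/h)$ is bounded below for $y\in B$. The Hessian of $V_\ell$ near $x$ is $O(g/R)$, and $h'^2g/R\to0$. So on $B$,

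$$V_\ell\le V_\ell(x)-(1+\delta/2-o(1))(d-1)\log L .$$

Using $g^{-d}\asymp L^{d/\alpha-d}$, we obtain

$$\bar D(x)\ge c\,np(x)\,g^{-d}L^{(1+\delta/2-o(1))(d-1)}\ge Y(x)\,L^{(\delta/2-o(1))(d-1)}\ge L^{\delta/5}.$$

The expected number of failures in this group is at most $CL^Ke^{-cL^{\delta/5}}\to0$. ∎

### B.2 Proof of Theorem 3.1

*Part (i).* We use a discrete form of the Lyapunov function method [BBCG08]. For positive numbers $\phi_i$, the inequality $2u_iu_j\le(\phi_j/\phi_i)u_i^2+(\phi_i/\phi_j)u_j^2$ gives

$$\frac12\sum_{i,j}w_{ij}(u_i-u_j)^2\ge\sum_iu_i^2\sum_jw_{ij}\Big(1-\frac{\phi_j}{\phi_i}\Big).$$

Take $\phi_i=e^{|X_i|}$. If $|X_i|\ge1$ and $w_{ij}>0$, then $|X_j|-|X_i|\le-h\xi_{ij}+h^2/2$, and so $1-\phi_j/\phi_i\ge h\xi_{ij}-2h^2$. By (12), the inner sum is at least $\Lambda h^2D_i$ whenever $|X_i|\ge r_1$.

Apply this to $\zeta u$, where $\zeta$ is the cutoff (8) with the radius from Lemma B.2. Since $\zeta$ is 1-Lipschitz,

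$$\Lambda M_n(\zeta u)\le E_n(\zeta u)\le2E_n(u)+M_n(u).$$

For small $\kappa$ we have $\zeta=1$ on $\{p<\kappa\}$. As $\Lambda$ is arbitrary, (T) holds, and Proposition A.5 gives consistency.

*Part (ii).* Choose a unit vector $e_0$ with $\min_\ell|A_\ell e_0|=1/\sigma$. Consider points $x=R(e_0+o(1))$. Components with $|A_\ell e_0|>1/\sigma$ make up at most a fraction $n^{-c}$ of $p(x)$. For the others, $e_0$ minimizes $|A_\ell e|$ over unit vectors, so $A_\ell^\top A_\ell e_0=\sigma^{-2}e_0$. It follows that

$$\nabla\log p(x)=-g\,(e_0+o(1)).\tag{14}$$

Put $y=g^dL^{-(1-\delta/2)(d-1)}$. Let $F$ be the set of $x$ that make an angle at most $1/\log L$ with $e_0$ and satisfy $y/2\le np(x)\le y$. In this cone, $-\log p(x)=(1+o(1))(|x|/\sigma)^\alpha$ as $|x|,n\to\infty$. Hence (14) holds uniformly within distance one of $F$, and each ray of the cone crosses $F$ on a length at least $c/g$. Thus

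$$n\int_Fp\ge\frac{cy}g\Big(\frac R{\log L}\Big)^{d-1}=L^{\delta(d-1)/2-o(1)}\to\infty .$$

On the other hand, uniformly for $x\in F$,

$$n\int_{B(x,h)}p\le Cyh^de^{(1+o(1))gh}\le L^{-\delta(d-1)/2+o(1)}\to0 .$$

The number of sample points in $F$ is binomial with diverging mean. The expected number of them that have a neighbor is a vanishing fraction of that mean. So the number of isolated vertices tends to infinity in probability. Each gives a zero eigenvalue, while $\lambda_2>0$ by (9). ∎

### B.3 Proof of Corollary 3.2

Here $\mathcal L=-s\nabla^2+2s\,x\cdot\nabla$, so $\lambda_2=2s$. By passing to subsequences and using Theorem 3.1(ii), we may assume that $h\ge h^*/2$.

Test with $f(x)=x_1$, after subtracting its degree-weighted mean. The entries of $E_n$ and $M_n$ on the span of $1$ and $f$ are U-statistics with variance $O(h^{-2d}/n)$, plus diagonal terms of order $1/(nh^d)$. They are thus within $O_{\mathbb P}(n^{-1/3})$ of the corresponding integrals.

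To compute these integrals, write the two points as $m\pm hz/2$. Their joint density is proportional to $e^{-|m|^2-h^2|z|^2/4}$. Let $\mu_h$ be the mean of $z_1^2$ under the density proportional to $\eta(z)e^{-h^2|z|^2/4}$. Reweighting by a decreasing function of $|z|$ lowers the second moment, so $\mu_h\le2s$. The weighted population mean of $f$ is zero. Therefore

$$\lambda_{n,2}\le\frac{\mu_h/2}{1/2+h^2\mu_h/4}+O_{\mathbb P}(n^{-1/3})\le\frac{2s}{1+sh^2}+O_{\mathbb P}(n^{-1/3}).$$

Thus $\lambda_2-\lambda_{n,2}\ge s^2h^2\ge s^2(h^*)^2/4$ w.h.p. ∎

## Appendix C. Proofs for small bandwidth

In this appendix $p$ is in (S) and $h\le n^{-a}$. For $1/n\le\theta\le1$,

$$|\nabla\log(p+\theta)|\le C\,\frac{p\,(1+|\log p|)}{p+\theta}\le C\log n,$$

so (7) holds for all such $\theta$.

### C.1 Sufficiency in Theorem 4.1

Assume (5). Then $t\to0$ and $tnh^d/\log n\to\infty$, so Lemmas A.1 and A.2 apply with $\theta=t$. Fix $\delta>0$ and $\Lambda\ge1$, and take $r_1$ and $\zeta$ as in (8). We verify (T) by treating two groups of vertices.

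*Vertices with $p(X_i)<2\delta t$.* W.h.p. they all satisfy $D_i+\tau\le3\delta t\,nh^d$. Their contribution to $M_n(u)$ is at most

$$\frac{3\delta t}n\sum_iu_i^2\le3\delta E_n(u).$$

*Vertices with $p(X_i)\ge2\delta t$ and $|X_i|\ge r_1+2$.* Their pieces lie in $G\cap\{\zeta=1\}$, where $G=\{p\ge\delta t\}$. By Lemmas A.2 and A.4, their contribution is at most

$$\begin{aligned}2\int_Gp^2\zeta^2U^2&\le4\int_Gp^2(\zeta v)^2+Ch^2E_n(u)\\&\le C\Lambda^{-2}\int_Gp^2\big(|\nabla v|^2+v^2\big)+Ch^2E_n(u)\\&\le C(\Lambda^{-2}+h^2)\big(E_n(u)+M_n(u)\big).\end{aligned}$$

The constant does not depend on $\delta$ or $\Lambda$. Lemma A.4 imposes no condition on the outer boundary of $G$, so we need no information on how the sparse part of the graph is connected.

For small $\kappa$, the set $\{p<\kappa\}$ lies outside the ball of radius $r_1+2$. Since $\delta$ and $\Lambda$ are arbitrary, (T) follows, and Proposition A.5 gives consistency. ∎

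### C.2 Rare configurations

**Lemma C.1.** *Let $1\le y\le\log n$. There are $m\ge ch^{-d}/\log n$ disjoint balls $B(x_j,3h)$ on which $y/2\le nh^dp\le3y$.*

*For each ball, consider an event that depends only on the points inside it. Suppose that each event has probability at least $\pi$ under the Poisson process of intensity $np$, and that $m\pi\ge n^{c'}$ for some $c'>0$. Then w.h.p. at least $m\pi/2$ of the events occur for the sample $X_1,\dots,X_n$.*

*Proof.* For large $n$, the set $\{y\le nh^dp\le2y\}$ lies outside the unit ball. Every ray crosses it on a length at least $c/\log n$, because $|\nabla\log p|\le C\log n$ there. Its volume is thus at least $c/\log n$. Take a maximal $7h$-separated subset as centers. The density changes by a factor $1+o(1)$ on each ball.

Under the Poisson process the events are independent, so fewer than $m\pi/2$ occur with probability at most $e^{-m\pi/8}$. Conditioning on a total of $n$ points multiplies this bound by at most $C\sqrt n$. ∎

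*Necessity in Theorem 4.1.* First suppose that $t\ge t_0>0$ along a subsequence. By Lemma A.1 with $\theta=1$, w.h.p. $\max_iD_i\le2\|p\|_\infty nh^d$. Hence

$$\lambda_{n,1}\ge\frac t{2\|p\|_\infty+th^2},$$

which stays away from $\lambda_1=0$.

Next suppose that $\tau\le C_1h^2\log n$ along a subsequence. Apply Lemma C.1 with $y=\beta\log n$. The $j$-th event is that $B(x_j,h/4)$ contains at least half its expected number of points and that the rest of $B(x_j,3h)$ is empty. Its Poisson probability is at least $\frac12n^{-C\beta}$. For a small fixed $\beta$ we have $m\pi\ge n^a$, so the number of such events diverges.

Each event produces a connected component whose degrees are all at least $c\beta\log n$. The indicators of these components are orthogonal for both $E_n$ and $M_n$. Each has Rayleigh quotient at most

$$\frac{\tau}{c\beta h^2\log n}\le\frac{C_1}{c\beta}.$$

Thus $\lambda_{n,k}\le C_1/(c\beta)$ w.h.p. for every fixed $k$. By (9), consistency fails. ∎

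*Proof of Proposition 3.3.* An isolated pair joined by a weight $w$ gives the eigenvalue $2w/(h^2(\eta(0)+w))$. This lies in the given interval if $w/h^2$ lies in a suitable fixed interval $I\subset(0,\infty)$ and $h$ is small. Since $\eta$ is Lipschitz and $\eta(1)=0$, the radii $r$ with $\eta(r)\in h^2I$ form a subset of $[1/2,1)$ of length at least $ch^2$.

Apply Lemma C.1 with $y=1$. The $j$-th event is that $B(x_j,3h)$ contains exactly two points, one of them in $B(x_j,h/4)$, and that their weight lies in $h^2I$. We may take $\pi=ch^2$. Since $d\ge3$, we get $m\pi\ge ch^{2-d}/\log n\ge n^{a/2}$. ∎

### C.3 Proof of Theorem 4.2

**Lemma C.2.** *For a Gaussian mixture, every eigenfunction $f$ of $\mathcal L$, and each of its derivatives, grows at most polynomially.*

*Proof.* Let $\mathcal Lf=\lambda f$. By elliptic regularity $f$ is smooth. By (10), $-x\cdot\nabla\log p\ge c|x|^2$ for large $|x|$. For a large even integer $m$, the function $\phi=|x|^m$ therefore satisfies $\mathcal L\phi\ge\lambda\phi$ outside a ball of radius $r_1$. Enlarge $r_1$ so that Lemma A.4 holds with $s\Lambda^2/4>\lambda$.

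Choose $K$ with $|f|<K\phi$ on $\{|x|=r_1\}$, and put $w=(\pm f-K\phi)_+\mathbf 1_{\{|x|>r_1\}}$. This function belongs to the form domain. Testing the equation for $f$ and the inequality for $\phi$ against $w$ gives $E^0(w)\le\lambda M(w)$. Lemma A.4 then forces $w=0$, so $|f|\le K\phi$ outside the ball.

All derivatives of $\log p$ grow at most polynomially. Interior Schauder estimates [GT01, Ch. 6], applied on balls whose radius is a negative power of $1+|x|$, give the claim for the derivatives of $f$. ∎

Write $N=nh^d$, and let $\tilde O$ hide powers of $\log n$. W.h.p. the sample lies in a ball $B$ of radius $C\sqrt{\log n}$. Lemma A.1 with $\theta=\min\{1,(\log n)^2/N\}$, together with $D_i\ge\eta(0)$, shows that w.h.p.

$$D_i\ge cNp(X_i)/(\log n)^2\qquad\text{for all }i.\tag{15}$$

Let $\mathcal Lf=\lambda f$ with $\lambda=\lambda_k$. The residual $r=(\Delta_n-\lambda)f(X)$ has entries $r_i=S_i/(D_i+\tau)$, where

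$$S_i=\sum_{j\ne i}w_{ij}\Big(\frac{f(X_i)-f(X_j)}{h^2}-\lambda f(X_i)\Big)+\big(tN-\lambda\tau-\lambda\eta(0)\big)f(X_i).$$

Condition on $X_i=x\in B$. On $B(x,h)$, the derivatives of $f$ of any fixed order are $\tilde O(1)$, and those of $p$ are $\tilde O(p(x))$. In the Taylor expansion the odd terms cancel, so the sum has mean

$$(n-1)h^d\big(p\,(\mathcal Lf-\lambda f)+\tilde O(h^2p)\big)=\tilde O(Nh^2p).$$

Its variance is $\tilde O(Np/h^2)$. The last term of $S_i$ is $\tilde O(tN)$, since $tN\ge1$.

By (15), w.h.p.

$$M_n(r)\le\frac{C(\log n)^2}{nN^2}\sum_{i:X_i\in B}\frac{S_i^2}{p(X_i)}.$$

The expectation of the right-hand side is

$$\frac{C(\log n)^2}{N^2}\int_B\mathbb E[S_1^2\mid X_1=x]\,dx=\tilde O\Big(h^4+\frac1{Nh^2}+t^2\Big).$$

Apply Markov's inequality to a basis of the eigenspace of $\lambda$, whose dimension $m$ is finite by (9). On this eigenspace $M_n(f(X))\ge M(f)/2$ w.h.p., as one sees by restricting to a large compact set and using Lemma A.2. The vectors $f(X)$ thus form an $m$-dimensional space $F_n$ on which

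$$M_n\big((\Delta_n-\lambda)u\big)\le\epsilon_n^2M_n(u),\qquad\epsilon_n=\tilde O\big(h^2+(Nh^2)^{-1/2}+t\big).$$

The matrix $\Delta_n$ is self-adjoint for $M_n$, so it has at least $m$ eigenvalues within $\epsilon_n$ of $\lambda$. By Theorem 4.1 there is a fixed $\gamma>0$ such that, w.h.p., exactly $m$ eigenvalues lie within $\gamma$ of $\lambda$, and $\lambda_{n,k}$ is one of them.

If $\epsilon_n\ge\gamma/2$, the theorem is immediate. Otherwise these $m$ eigenvalues all lie within $\epsilon_n$ of $\lambda$. Moreover, each unit vector of $F_n$ lies within $\epsilon_n/\gamma$ of the span of their eigenvectors. The two spaces have the same dimension, so the same bound holds with their roles exchanged. This proves the eigenvector estimate. ∎
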